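# SOLVING AN EQUILIBRIUM SPLIT PROBLEM WITHOUT LEAVING THE RANGE OF THE LINEAR OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a solution $x$ of a mixed equilibrium problem with $Ax\in Fix(S)$, where $S$ is $L$-Lipschitzian and quasi-pseudo-contractive. The self-adaptive algorithms for this problem evaluate $S$ outside the range of $A$. We study how many evaluations of $S$ a deterministic method needs to reach residual $\varepsilon$ when this is forbidden, all other operations being free. Let $L\geqslant2$ and let $A\neq0$ have non-dense range. For quasi-pseudo-contractions, the number is polynomial in $1/\varepsilon$ exactly when $A$ has finite rank $d$, and it is then of order $\varepsilon^{-d}$. For pseudocontractions, it is polynomial exactly when $A$ belongs to a Schatten class, and for rank $d$ it is of order $d\ln(1/\varepsilon)$ as $\varepsilon\to0$. In this last case we also prove a strong convergence theorem.

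*Mathematics subject classification* (2020): 47H05, 47H09, 47J25, 65Y20.

*Keywords and phrases*: Equilibrium split problem, pseudocontraction, quasi-pseudo-contractive operator, oracle complexity.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $C\subset H_1$ be nonempty, closed and convex. Given a monotone bifunction $\Theta$, a skew-symmetric bifunction $\psi$ and an inverse strongly monotone operator $F$, write $EP(F)$ for the set of $x\in C$ such that

$$\Theta(x,y)+\langle Fx,y-x\rangle+\psi(x,y)-\psi(x,x)\geqslant0,\quad\forall y\in C.$$

For a bounded linear operator $A:H_1\to H_2$ and a Lipschitzian quasi-pseudo-contractive operator $S$ on $H_2$, Sun, Lu, Jin and Park [15] studied the problem of finding a point of

$$\Omega=\{x\in EP(F):Ax\in Fix(S)\}.\tag{1.1}$$

It descends from the split common fixed point problem of Censor and Segal [6].

For directed and demicontractive operators, the algorithms of [6, 12] apply $S$ only to points $Ax$. For the larger class, the algorithms of [15], following Yao, Liou and Yao [17], also compute

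$$S\big((1-\eta_n)Ax_n+\eta_nSAx_n\big).\tag{1.2}$$

The argument in (1.2) usually lies outside the range of $A$. With this step and constant parameters, summing inequality (3.14) of [15] shows that one of the first $O(\varepsilon^{-2})$ iterates has residuals at most $\varepsilon$, whatever the dimensions. If $Ax$ is the output of a system in state $x$, however, then (1.2) examines an output that no state produces. This suggests the following question.

*Can (1.1) be solved by evaluating $S$ only on the range of $A$, or even only at images of equilibria, and at what cost?*

The obstacle is already visible for $Ax=(x,0)\in\mathbb R^2$, with $I-S$ a rotation through a right angle. Here $A^*(I-S)A=0$, although $S$ fixes only the origin.

The closest earlier results that we know concern cutting planes in $\mathbb R^d$. Huang, Khachiyan and Sikorski [9] find approximate fixed points of nonexpansive self-maps of a ball with $O(d\ln(1/\varepsilon))$ evaluations. Nemirovski, Onn and Rothblum [13] treat monotone variational inequalities. Anagnostides, Farina, Sandholm and Zhang [1] obtain a polynomial method under the Minty condition by combining extragradient steps with cuts. Applied to $I-S$ on a subset of the range of $A$, such methods solve a variational inequality. In the example, every point of the range solves that inequality, so they do not answer our question.

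We show that the answer separates two classes which the proofs in [15] treat alike. Suppose that $L\geqslant2$ and that $A\ne0$ has non-dense range. For deterministic methods, the worst-case number of evaluations of $S$ behaves as follows as $\varepsilon\to0$.

| | pseudocontractions | quasi-pseudo-contractions |
|---|---|---|
| polynomial in $1/\varepsilon$ exactly when | $A$ is in a Schatten class | $A$ has finite rank |
| order for rank $d$ | $d\ln(1/\varepsilon)$ | $\varepsilon^{-d}$ |

The order $d\ln(1/\varepsilon)$ cannot be improved even by evaluating $S$ anywhere in $H_2$. We also describe the passage between the two columns. A defect $\rho>0$ in pseudocontractivity produces a cost of order $(\sqrt\rho/\varepsilon)^d$, up to a factor logarithmic in $1/\rho$.

All our upper bounds use only images of equilibria. They rest on the fact that a Lipschitzian pseudocontraction is almost affine on the approximate solutions of the variational inequality. Its component normal to the range can therefore be learned there by interpolation.

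## 2. Preliminaries

We keep the assumptions of [15] on $\Theta$, $\psi$ and $F$. Under them, $EP(F)$ is the fixed point set of the nonexpansive map $T_r(I-rF)$, where $T_r$ is the resolvent of $\Theta$ and $\psi$ and $r>0$ is small [15, Remark 3.1 and (3.6)]. Hence $EP(F)$ is closed and convex, which is all that our proofs need.

We write $B(o,R)$ for a closed ball, $P_K$ for a metric projection, and $G=I-S$. Fix $A\neq0$, $D>0$, $L\geqslant2$ and $0\leqslant\rho\leqslant L-1$.

**DEFINITION 2.1.** The class $\mathcal S(L,\rho)$ consists of the $L$-Lipschitzian operators $S:H_2\to H_2$ such that $Fix(S)\ne\emptyset$, $G$ is demiclosed at zero, and

$$\langle Gy,y-p\rangle\geqslant0,\quad\forall y\in H_2,\ p\in Fix(S),\tag{2.1}$$

$$\langle Gy-Gy',y-y'\rangle\geqslant-\rho\|y-y'\|^2,\quad\forall y,y'\in H_2.\tag{2.2}$$

Inequality (2.1) is equivalent to quasi-pseudo-contractivity. For $\rho=L-1$, (2.2) is automatic, and we recover the class of [15]. For $\rho=0$ we get all $L$-Lipschitzian pseudocontractions with a fixed point, since $G$ is then maximally monotone and hence demiclosed [3].

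**DEFINITION 2.2.** A *range method* is a deterministic procedure which knows all data except $S$. It adaptively chooses points $x\in H_1$, receives $SAx$, and finally returns $\hat x\in EP(F)$. We denote by $N_\rho(\varepsilon)$ the least number of evaluations, possibly infinite, with which such a method can guarantee

$$\|A\hat x-SA\hat x\|\leqslant\varepsilon$$

for all equilibrium data and all $S\in\mathcal S(L,\rho)$ with $\Omega\cap B(0,D)\neq\emptyset$.

Put

$$\sigma_j=\sup_{\dim E=j}\ \inf_{x\in E,\,\|x\|=1}\|Ax\|,$$

with $\sigma_j=0$ for $j>\dim H_1$. Then $A$ is compact if and only if $\sigma_j\to0$, and in that case the $\sigma_j$ are its singular values. It belongs to a Schatten class if and only if $\sigma_j=O(j^{-b})$ for some $b>0$. By definition,

$$0<\ell<D\sigma_j\ \Longrightarrow\ A(B(0,D))\supset V\cap B(0,\ell)\ \text{ for some $j$-dimensional subspace }V.\tag{2.3}$$

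Let $\mathcal N(s)$ be the least number of balls of radius $s$, centred in the range of $A$, that cover $A(B(0,D))$. Projecting onto the subspace in (2.3) and comparing volumes gives $\mathcal N(s)\geqslant(D\sigma_j/s)^j$. If $A$ has rank $d$ and $\bar\sigma=(\sigma_1\cdots\sigma_d)^{1/d}$, the usual volume argument gives

$$(D\bar\sigma/s)^d\leqslant\mathcal N(s)\leqslant(3D\bar\sigma/s)^d,\quad0<s\leqslant D\sigma_d.\tag{2.4}$$

If $T$ is firmly nonexpansive, then $2T-I$ is nonexpansive. Therefore

$$I-bT\ \text{ is }\ \max\{1,b-1\}\text{-Lipschitzian for every }b\geqslant0.\tag{2.5}$$

Below, $|U|$ denotes $d$-dimensional volume.

**LEMMA 2.3.** ([7]) *Let $U\subset\mathbb R^d$ be bounded and convex with $|U|>0$. Every half-space whose boundary contains the centroid of $U$ meets $U$ in volume at least $|U|/e$.*

**LEMMA 2.4.** *Let $t\geqslant1$ and $\theta=(t/(t+1))^d$. Let $U,Y\subset\mathbb R^d$ be bounded convex sets of positive volume, and let $\bar u$ be the centroid of $U$.*

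*(i) If $q\in(t\bar u+U)/(t+1)$ and $U'\subset U$ is convex with $q\notin U'$, then $|U'|\leqslant(1-\theta/e)|U|$.*

*(ii) If $q\notin(t+1)Y-tY$, then $|\operatorname{conv}(Y\cup\{q\})|\geqslant(1+\theta)|Y|$.*

*Proof.* (i) Write $q=(t\bar u+v)/(t+1)$ with $v\in U$. The set $(tU+v)/(t+1)\subset U$ has centroid $q$ and volume $\theta|U|$. Since $U'$ lies on one side of a hyperplane through $q$, Lemma 2.3 gives the claim.

(ii) The set $(tY+q)/(t+1)$ lies in the convex hull, has volume $\theta|Y|$, and is disjoint from $Y$. □

The next lemma combines the transportation formula of Burachik, Sagastizábal and Svaiter [5] with a known estimate for enlargements of Lipschitzian monotone maps; see Monteiro and Svaiter [11]. We include the short proof.

**LEMMA 2.5.** *Let $M:H_2\to H_2$ be monotone and $\Lambda$-Lipschitzian. Let finitely many points $z_i$ satisfy $\langle Mz_i-Mz_j,z_i-z_j\rangle\leqslant\gamma$ for all $i,j$. If $\sum c_i=0$, then*

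$$\Big\|\sum c_iMz_i\Big\|\leqslant\Lambda\Big\|\sum c_iz_i\Big\|+\sqrt{2\Lambda\gamma}\sum|c_i|.$$

*Proof.* For convex weights $\lambda_i$, put $\bar z=\sum\lambda_iz_i$ and $\bar m=\sum\lambda_iMz_i$. For every $y\in H_2$,

$$\begin{aligned}0&\leqslant\sum_i\lambda_i\langle My-Mz_i,y-z_i\rangle\\&=\langle My-\bar m,y-\bar z\rangle+\frac12\sum_{i,j}\lambda_i\lambda_j\langle Mz_i-Mz_j,z_i-z_j\rangle.\end{aligned}$$

Take $w=M\bar z-\bar m$ and $y=\bar z-w/(2\Lambda)$. The first term is at most $-\|w\|^2/(4\Lambda)$ and the second is at most $\gamma/2$. Thus $\|M\bar z-\bar m\|\leqslant\sqrt{2\Lambda\gamma}$. Apply this to the normalized positive and negative parts of $(c_i)$, subtract, and use the Lipschitz bound. □

## 3. Main results

Let $X\subset EP(F)$ be nonempty, bounded, closed and convex. Then $K=A(X)$ is convex and weakly compact. Suppose that $K\subset B(o,R)$. For $\varepsilon>0$ and a parameter $\kappa\geqslant9$, put

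$$\omega=\frac{\varepsilon}{60\kappa},\qquad\delta=\frac{\omega^2}{L^2R}.\tag{3.1}$$

We always require $\omega\leqslant LR$, so that $\delta\leqslant\omega/L\leqslant R$.

To *test* a point $q\in H_2$ means to compute

$$y=P_Kq,\qquad z=P_K\Big(q-\frac{Gy}{4L}\Big),\qquad g=q-z-\frac{Gy-Gz}{4L}.\tag{3.2}$$

This variant of Tseng's step [16] uses two evaluations of $S$, both in $K$. If $\|q-z\|\leqslant\delta$, then $q$ is *accepted* and $z$ is its *witness*. Otherwise $q$ is *rejected*.

**PROPOSITION 3.1.** *Let $S\in\mathcal S(L,\rho)$.*

*(i) If $q$ is rejected, then $g\ne0$ and $\langle g,q-p\rangle>\delta\|g\|/3$ for all $p\in K\cap Fix(S)$.*

*(ii) If $z$ is a witness or a point of $K\cap Fix(S)$, then*

$$\langle Gz,z-k\rangle\leqslant12LR\delta,\quad\forall k\in K.\tag{3.3}$$

*Proof.* In (3.2) we have $\|y-z\|=\|P_Kq-P_Kz\|\leqslant\|q-z\|$, and $G$ is $2L$-Lipschitzian. Hence $\|g-(q-z)\|\leqslant\frac12\|q-z\|$, which gives

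$$\|g\|\leqslant\tfrac32\|q-z\|,\qquad\langle g,q-z\rangle\geqslant\tfrac12\|q-z\|^2.$$

The projection inequality for $z$ reads

$$\langle Gz,z-k\rangle\leqslant4L\langle g,z-k\rangle,\quad\forall k\in K.$$

For a witness this implies (3.3), and for a fixed point (3.3) is trivial. Taking $k=p$ and using (2.1), we get $\langle g,z-p\rangle\geqslant0$. Thus

$$\langle g,q-p\rangle\geqslant\tfrac12\|q-z\|^2\geqslant\tfrac13\|g\|\,\|q-z\|,$$

and (i) follows. □

Fix a finite list of witnesses $z_i$. A *representation* of $v\in H_2$ is a vector $(c_i)$ such that

$$\sum c_i=1,\qquad\sum|c_i|\leqslant\kappa,\qquad\Big\|v-\sum c_iz_i\Big\|\leqslant\frac{\varepsilon}{30L}.$$

Let $Q$ be the set of points having a representation with $\|\sum c_iGz_i\|\leqslant\varepsilon/3$. It is closed and convex, and it is known without further evaluations.

**PROPOSITION 3.2.** *Let $S\in\mathcal S(L,\rho)$ and $R\sqrt{\rho L}\leqslant\omega$.*

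*(i) If $v$ has a representation and lies within $\delta$ of a point of $K\cap Fix(S)$, then $v\in Q$.*

*(ii) If $q\in Q$ is accepted, then $\|Gk\|\leqslant\varepsilon$ for all $k\in B(q,\delta)$.*

*Proof.* The operator $M=G+\rho I$ is monotone and $2L$-Lipschitzian. Any two points $z,z'\in K$ satisfying (3.3) obey

$$\langle Mz-Mz',z-z'\rangle\leqslant24LR\delta+4\rho R^2\leqslant28\omega^2/L.$$

Let $z\in K$ satisfy (3.3), and let $(c_i)$ represent a point within $\delta$ of $z$. Lemma 2.5, together with $\rho\leqslant L$ and $\kappa\geqslant9$, yields

$$\begin{aligned}\Big\|Gz-\sum c_iGz_i\Big\|&\leqslant3L\Big(\frac{\varepsilon}{30L}+\delta\Big)+2\sqrt{28}\,(\kappa+1)\omega\\&\leqslant6\kappa\omega+3\omega+12\kappa\omega\leqslant\frac\varepsilon3.\end{aligned}$$

Taking for $z$ the fixed point proves (i). Taking the witness of $q$ gives $\|Gz\|\leqslant2\varepsilon/3$. Hence $\|Gk\|\leqslant2\varepsilon/3+4L\delta\leqslant\varepsilon$, which is (ii). □

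Our first algorithm maintains an outer set $U$ and an inner set $Y$. A rejection shrinks $U$, and an acceptance enlarges $Y$. The shallow cuts go back to Nemirovsky and Yudin [14]. Growing an inner body by a volume argument is familiar from Lenstra [10] and from barycentric spanners [2].

**ALGORITHM 3.3.** Choose $t\geqslant1$ and put $\kappa=(2t+1)^2$. Let $V\ni o$ be a $d$-dimensional subspace of $H_2$, and let $v_0$ be the volume of a ball of radius $\delta/6$ in $V$. Start with $U=V\cap B(o,2R)$ and $Y=\emptyset$. Write $\bar u$ for the centroid of the current $U$. Whenever a tested point $q$ is rejected, replace $U$ by

$$\{v\in U:\langle g,v-q\rangle<0\}.\tag{3.4}$$

*Step 1.* While $|U|\geqslant v_0$ and there is a point

$$q\in\frac{t\bar u+U}{t+1}\setminus\big((t+1)Y-tY\big),$$

test such a point. If it is accepted, store its witness and replace $Y$ by the convex hull of $Y\cup(V\cap B(q,\delta))$.

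*Step 2.* Form $Q$ from the stored witnesses and replace $U$ by $U\cap Q$.

*Step 3.* While $|U|\geqslant v_0$, test $q=\bar u$. If it is accepted, record the point $x(q)$ of least norm in the nonempty set $\{x\in X:\|Ax-q\|\leqslant\delta\}$, and replace $U$ by

$$\{v\in U:\ \|Ax-v\|\leqslant\delta\text{ for some }x\in X\text{ with }\|x\|<\|x(q)\|\}.\tag{3.5}$$

Return a recorded point $\hat x$ of least norm, or $P_X0$ if nothing was recorded.

**PROPOSITION 3.4.** *For every operator $S$, Algorithm 3.3 stops after at most*

$$24\,d\,(1+1/t)^d\ln(4LR/\omega)\tag{3.6}$$

*evaluations. Suppose in addition that $S\in\mathcal S(L,\rho)$, that $R\sqrt{\rho L}\leqslant\omega$, and that every point of $K$ is within $\delta/6$ of $V$. If $x^*\in X\cap\Omega$, then $\|GA\hat x\|\leqslant\varepsilon$ and $\|\hat x\|\leqslant\|x^*\|$.*

*Proof.* The sets (3.4) and (3.5) are convex and omit $q$. By Lemma 2.4(i), these updates occur at most $1+e\theta^{-1}d\ln(12R/\delta)$ times in total. After the first acceptance in Step 1, $Y$ contains a ball of radius $\delta$ in $V$, and it always lies in $B(o,3R)$. By Lemma 2.4(ii), Step 1 has at most $1+2\theta^{-1}d\ln(3R/\delta)$ acceptances. There are therefore at most $6\theta^{-1}d\ln(12R/\delta)$ tests. Since $12R/\delta\leqslant(4LR/\omega)^2$, we obtain (3.6).

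Now put $p=Ax^*$ and $B^*=V\cap B(P_Vp,\delta/6)$. Initially $B^*\subset U$, and all points of $B^*$ are within $\delta/3$ of $p$. By Proposition 3.1(i), update (3.4) never removes a point of $B^*$. Hence Step 1 ends with

$$(t\bar u+U)/(t+1)\subset(t+1)Y-tY.$$

The left side contains $\bar u$. Every $v\in U$ can consequently be written as

$$v=(t+1)^2y_1-t(t+1)(y_2+y_3)+t^2y_4,\qquad y_1,\dots,y_4\in Y.$$

These coefficients sum to $1$, and their absolute values sum to $\kappa$. Each $y_i$ is within $2\delta$ of the convex hull of the witnesses, and $2\kappa\delta\leqslant\varepsilon/(30L)$. So $v$ has a representation. Proposition 3.2(i) now shows that $B^*$ survives Step 2.

All points tested in Step 3 belong to $Q$. By Proposition 3.2(ii), every recorded point has residual at most $\varepsilon$. At termination $|U|<|B^*|$, so some update (3.5) has removed a point $v\in B^*$. Since $\|Ax^*-v\|\leqslant\delta$, the point recorded at that moment satisfies $\|x(q)\|\leqslant\|x^*\|$. □

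**THEOREM 3.5.** *The following bounds are achieved by methods that evaluate $S$ only on $A(EP(F))$.*

*(i) Let $A$ be compact, $1\leqslant d\leqslant\operatorname{rank}A$ and $0<\varepsilon\leqslant LD\sigma_1$. Put $\Gamma=2160\,d^2LD\sigma_1/\varepsilon$. If $\sigma_{d+1}\leqslant\sigma_1\Gamma^{-2}$, in particular if $A$ has rank $d$, then*

$$N_0(\varepsilon)\leqslant66\,d\ln\Gamma.$$

*(ii) Let $A$ have rank $d$, and let $\rho>0$ and $0<\varepsilon\leqslant D\sigma_d\sqrt{\rho L}$. Then*

$$N_\rho(\varepsilon)\leqslant25\,d\,\ln\frac{4L}{\rho}\,\Big(\frac{3240\,D\bar\sigma\sqrt{\rho L}}{\varepsilon}\Big)^d.$$

*Proof.* (i) Take $X=EP(F)\cap B(0,D)$, $o=0$, $R=D\sigma_1$ and $t=d$. Let $V$ be spanned by the first $d$ left singular vectors. Since $\kappa\leqslant9d^2$, we have $4LR/\omega\leqslant\Gamma$. Points of $K$ are within $D\sigma_{d+1}\leqslant R\Gamma^{-2}\leqslant\delta/6$ of $V$. Proposition 3.4 applies, and $24e<66$.

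(ii) Let $V$ be the range of $A$. Take $t=1$, so that $\omega=\varepsilon/540$, and put $R=\omega/\sqrt{\rho L}$. Then $\omega\leqslant LR$. Cover $A(B(0,D))$ by $\mathcal N(R)$ balls $B(o_j,R)$ with $o_j\in V$. Run Algorithm 3.3 on each nonempty set

$$X_j=\{x\in EP(F)\cap B(0,D):\|Ax-o_j\|\leqslant R\},$$

and evaluate the residual of each output. One $X_j$ meets $\Omega$, so one of these residuals is at most $\varepsilon$. By (3.6), each $j$ costs at most $25d\,2^d\ln(4L/\rho)$ evaluations. Now use (2.4). □

The cost in (i) is logarithmic in $L$ and $D$, so neither needs to be known.

**THEOREM 3.6.** *Let $A$ have rank $d$, let $S$ be a Lipschitzian pseudocontraction, and let $\Omega\neq\emptyset$. Put $m_n=2^{2^n}$. For each $n\geqslant1$ such that $X=EP(F)\cap B(0,m_n)$ is nonempty, let $x_n$ be the output of Algorithm 3.3 with*

$$V=A(H_1),\quad o=0,\quad t=d,\quad L=m_n,\quad R=\|A\|m_n,\quad\varepsilon=\|A\|/m_n.$$

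*Then $x_n$ converges strongly to $P_\Omega0$. If $E_n$ is the total number of evaluations through stage $n$, then for all large $n$,*

$$\|Ax_n-SAx_n\|\leqslant\|A\|\exp\big(-E_n/(400d)\big).$$

*Proof.* The set $Fix(S)$ is closed, and it is convex by Lemma 2.5 with $\gamma=0$. Hence $\Omega$ is closed and convex. For large $n$, Proposition 3.4 gives $\|GAx_n\|\leqslant\|A\|/m_n$ and $\|x_n\|\leqslant\|P_\Omega0\|$.

Since $A$ is compact and $G$ is continuous, every weak cluster point of $\{x_n\}$ lies in $\Omega$. By the norm bound it equals $P_\Omega0$. Thus $x_n\rightharpoonup P_\Omega0$, and the same bound makes the convergence strong.

Estimate (3.6) holds at every stage, whether or not $m_n$ is a Lipschitz constant of $S$. Therefore

$$E_n\leqslant66d\big(n\ln(2160d^2)+6\ln m_n\big)\leqslant400\,d\ln m_n$$

for large $n$. □

Theorem 3.5(i) requires rapid decay of the singular values. For a general compact $A$, we replace the volume arguments by a Fejér iteration and a trace estimate. The way in which witnesses are collected resembles the greedy selection of reduced bases [4].

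To *scan* a closed convex set $J\subset K$, start at a point $q\in J$ and test it. After each rejection, replace $q$ by $P_J(q-\delta g/(3\|g\|))$ and test again. The scan succeeds at the first acceptance. It fails if $J=\emptyset$, or once there have been more than $36R^2/\delta^2$ rejections.

If $p\in J\cap Fix(S)$, Proposition 3.1(i) shows that every rejection decreases $\|q-p\|^2$ by at least $\delta^2/9$. Since $\|q-p\|\leqslant2R$,

$$\text{the scan succeeds whenever }J\cap Fix(S)\neq\emptyset.\tag{3.7}$$

**ALGORITHM 3.7.** Let $A$ be compact, with first left singular vectors $e_1,\dots,e_d$. Take $X=EP(F)\cap B(0,D)$, $o=0$, $R=D\sigma_1$ and

$$s=\frac{\varepsilon}{60L},\qquad\eta=\frac{s^2}{3R\sqrt d},\qquad m^*=\frac{8dR^2}{\eta^2},\qquad\kappa=1+2\sqrt{m^*}.$$

*Step 1.* Scan $K$ and store the resulting witness $z_0$.

*Step 2.* Given $z_0,\dots,z_m$, put $w_i=z_i-z_0$ and

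$$W=\Big(I+\frac1{4R^2}\sum_{i=1}^m\langle w_i,\cdot\rangle w_i\Big)^{-1}.$$

Scan the $2d$ sets $\{k\in K:\pm\langle e_j,W(k-z_0)\rangle\geqslant2\eta\}$. As soon as a scan succeeds, store its witness as $z_{m+1}$ and repeat Step 2.

*Step 3.* When all $2d$ scans fail, form $Q$ and scan $K\cap Q$. Return a point $\hat x\in X$ such that $A\hat x$ is the accepted point.

**THEOREM 3.8.** *Let $A$ be compact, $1\leqslant d\leqslant\operatorname{rank}A$, and let $\varepsilon>0$ satisfy $120LD\sigma_{d+1}\leqslant\varepsilon\leqslant LD\sigma_1$. Then Algorithm 3.7, which evaluates $S$ only on $A(EP(F))$, gives*

$$N_0(\varepsilon)\leqslant C_0\,d^7(LD\sigma_1/\varepsilon)^{16},$$

*where $C_0$ is an absolute constant.*

*Proof.* We have $R/s\geqslant60$, so $\kappa\geqslant9$, $\omega\leqslant LR$ and $\delta=s^2/(\kappa^2R)\leqslant\eta$. Fix $p\in K\cap Fix(S)$. Step 1 succeeds by (3.7).

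At all times $0\leqslant W\leqslant I$. When a vector $w=w_{m+1}$ is added, $|\langle e_j,Ww\rangle|\geqslant2\eta-\delta\geqslant\eta$ for some $j$, and $W$ becomes

$$W-\frac{\langle Ww,\cdot\rangle Ww}{4R^2+\langle w,Ww\rangle}.$$

Thus the nonnegative number $\sum_{j\leqslant d}\langle e_j,We_j\rangle$, initially equal to $d$, decreases by at least $\eta^2/(8R^2)$. It follows that $m\leqslant m^*$.

Consider the final $W$, and put $w=p-z_0$ and $c_i=\langle w_i,Ww\rangle/(4R^2)$. Then

$$w=Ww+\sum_{i=1}^mc_iw_i,\qquad\langle w,Ww\rangle=\|Ww\|^2+4R^2\sum_{i=1}^mc_i^2.$$

In particular $\sum c_i^2\leqslant1$. By (3.7), $|\langle e_j,Ww\rangle|<2\eta$ for all $j\leqslant d$. The component of $w$ orthogonal to $e_1,\dots,e_d$ has norm at most $2D\sigma_{d+1}\leqslant s$. Hence

$$\|Ww\|^2\leqslant\langle w,Ww\rangle\leqslant4R\eta\sqrt d+s\|Ww\|=\tfrac43s^2+s\|Ww\|,$$

and so $\|Ww\|\leqslant2s=\varepsilon/(30L)$.

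Put $c_0=1-\sum_{i\geqslant1}c_i$. Then $\sum_{i\geqslant0}|c_i|\leqslant1+2\sqrt m\leqslant\kappa$, so $(c_0,\dots,c_m)$ represents $p$. By Proposition 3.2(i), $p\in Q$. The last scan therefore succeeds, and Proposition 3.2(ii) gives $\|GA\hat x\|\leqslant\varepsilon$.

There are $O(dm^*)$ scans, each using $O(R^2/\delta^2)=O((m^*)^2(R/s)^4)$ evaluations. Since $m^*=72d^2(R/s)^4$, the bound follows. □

We turn to lower bounds. Part (iii) below adapts the resisting oracle of [14] and the local smoothing idea of Guzmán and Nemirovski [8].

**THEOREM 3.9.** *In (i) and (ii), assume that the range of $A$ is not dense.*

*(i) If $\rho>0$, then $N_\rho(\varepsilon)\geqslant\mathcal N\big(4\varepsilon/\sqrt{\rho L}\big)-1$.*

*(ii) If $LD\sigma_j>2\varepsilon$, then $N_0(\varepsilon)\geqslant j-1$.*

*(iii) If $\sigma_d>0$, then*

$$N_0(\varepsilon)\geqslant d\log_{64}\frac{LD\sigma_d}{108\,d^2\varepsilon}.$$

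*This bound also holds for deterministic methods that may evaluate $S$ anywhere in $H_2$.*

*Proof.* Take $C=H_1$ and let $\Theta,\psi,F$ vanish, so that $EP(F)=H_1$. We regard $A\hat x$ as one further query. In (i) and (ii), let $e_0$ be a unit vector orthogonal to the range of $A$.

(i) Put $b=\sqrt{\rho L}/2\leqslant L/2$ and $s=2\varepsilon/b$. For $p\in A(B(0,D))$, write $y=p+u+\zeta e_0$ with $u\perp e_0$, and define

$$G_py=b\,\Pi_{|\zeta|}u+\Big(b\min\{\|u\|,s\}+\frac L2\zeta\Big)e_0.\tag{3.8}$$

Here $\Pi_a$ is the projection onto $B(0,a)$. It is firmly nonexpansive, and $\|\Pi_au-\Pi_{a'}u\|\leqslant|a-a'|$. We check that $S_p=I-G_p$ belongs to $\mathcal S(L,\rho)$, writing $\Delta$ for differences between two points.

By (2.5), the components of $\Delta S_p$ along $e_0$ and orthogonal to $e_0$ each have norm at most $\frac L2(\|\Delta u\|+|\Delta\zeta|)$. So $S_p$ is $L$-Lipschitzian. Next,

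$$\langle\Delta G_p,\Delta y\rangle\geqslant-2b\|\Delta u\|\,|\Delta\zeta|+\frac L2|\Delta\zeta|^2\geqslant-\frac\rho2\|\Delta u\|^2,$$

which gives (2.2).

If $G_py_n\to0$, then $\min\{\|u_n\|,|\zeta_n|\}\to0$ and $b\min\{\|u_n\|,s\}+\frac L2\zeta_n\to0$. Along any subsequence on which one of $u_n,\zeta_n$ tends to zero, so does the other. Thus $y_n\to p$. It follows that $Fix(S_p)=\{p\}$ and that $G_p$ is demiclosed at zero. Finally,

$$\langle G_py,y-p\rangle\geqslant b\|u\|\min\{\|u\|,|\zeta|\}-b\|u\|\,|\zeta|+\frac L2\zeta^2\geqslant0.$$

Indeed, the first two terms cancel if $|\zeta|\leqslant\|u\|$, and otherwise the third dominates the second. This proves (2.1).

On the range of $A$ we have $G_py=2\varepsilon e_0$ whenever $\|y-p\|\geqslant s$. Answer all $N$ evaluations of a method with this value of $G$. If $N+1<\mathcal N(s)$, some $p\in A(B(0,D))$ is farther than $s$ from all $N+1$ queries. The answers are then those of $S_p$, and the output has residual $2\varepsilon$.

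(ii) Choose $\ell$ with $2\varepsilon/L<\ell<D\sigma_j$, and let $V$ be given by (2.3). Answer every evaluation by $Gy=-\frac12L\ell e_0$. If there are at most $j-2$ evaluations, some unit vector $e'\in V$ is orthogonal to all queries, including $A\hat x$. The map

$$Gy=\frac L2\Big(\big(\langle y,e'\rangle-\ell\big)e_0-\langle y,e_0\rangle e'\Big)$$

agrees with the answers and vanishes at $\ell e'\in A(B(0,D))$. Its linear part is skew-adjoint with norm $L/2$, so $I-G\in\mathcal S(L,0)$. The output has residual $L\ell/2>\varepsilon$.

(iii) Let $0<\ell<D\sigma_d$, and let $V$ be given by (2.3) with $j=d$. For $y\in H_2$, let $y_1,\dots,y_d$ be orthonormal coordinates of $P_Vy$, and put $|y|_\infty=\max_j|y_j|$. Fix $n\geqslant1$ and set

$$b_m=4^{-m},\qquad h_m=\frac{3\ell}{4\sqrt d}\,4^{-m},\qquad\mu=\frac{b_{n-1}h_{n-1}}{18d},\qquad p^0=0.$$

Consider a method using fewer than $dn$ evaluations. Adding dummy queries if necessary, we arrange its queries in rounds $m=0,\dots,n-1$ of $d$ queries each. During round $m$ we build a point $p^{m+1}\in V$.

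At the $i$-th query $y$ of round $m$, choose an index $j$ maximizing $|y_j-p^m_j|$ among those not yet used in this round. Define $p_j^{m+1}=p_j^m\pm h_m$ so that $|y_j-p_j^{m+1}|=|y_j-p_j^m|+h_m$. Introduce the piece

$$f_{m,i}(v)=b_m\Big(|v_j-p_j^{m+1}|-\frac{h_m}3-\frac{ih_m}{6d}\Big).$$

Let $\tilde f$ be the maximum of $0$ and the pieces introduced so far, and answer $Gy=L(y-\operatorname{prox}_{\mu\tilde f}y)$.

At the end, let $f$ be the maximum of $0$ and all pieces, and put $G=L(I-\operatorname{prox}_{\mu f})$ and $p=p^n$. We have $|p^k-p^{m+1}|_\infty\leqslant h_m/3$ for $k>m$. Thus $f(p)=0$, and so $Gp=0$. Also $\|p\|\leqslant\frac43\sqrt d\,h_0=\ell$, and $I-G\in\mathcal S(L,0)$ by (2.5).

To check the answers, fix the query $y$ at step $(m,i)$ and put $\nu=|y-p^{m+1}|_\infty\geqslant h_m$. An index $j'$ used later in that round satisfies $|y_{j'}-p_{j'}^{m+1}|\leqslant|y_j-p_j^{m+1}|$. Hence $\nu$ is attained at an index already used, and

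$$\tilde f(y)\geqslant b_m(\nu-h_m/2)\geqslant b_m\nu/2.$$

At $y$, later pieces of the same round are at most $f_{m,i}(y)-b_mh_m/(6d)$. Pieces of later rounds are at most $\frac14b_m(\nu+h_m/3)\leqslant b_m\nu/3$. So all later pieces are at most $\tilde f(y)-3\mu$ at $y$. The pieces are $1$-Lipschitzian, and therefore $f=\tilde f$ on $B(y,\mu)$. Both proximal points lie in this ball, so they coincide.

Call this point $v$, and put $\xi=(y-v)/\mu\in\partial f(v)\subset V$. Then

$$\frac{b_m\nu}{3}\leqslant f(y)-\mu\leqslant f(v)\leqslant\langle\xi,v-p\rangle\leqslant\sqrt d\,\|\xi\|\Big(\nu+\frac{h_m}3+\mu\Big)\leqslant\frac32\sqrt d\,\nu\|\xi\|.$$

Consequently every query, including $A\hat x$, satisfies

$$\|Gy\|=L\mu\|\xi\|\geqslant\frac{L\ell\,64^{1-n}}{108\,d^2}.$$

Thus $N_0(\varepsilon)\geqslant dn$ whenever the right side exceeds $\varepsilon$. Take $n=\lceil\log_{64}(L\ell/(108d^2\varepsilon))\rceil$ if this is positive, and let $\ell\uparrow D\sigma_d$. □

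**COROLLARY 3.10.** *Let $L\geqslant2$, and let $A\neq0$ have non-dense range. All asymptotic statements below refer to $\varepsilon\to0$.*

*(i) $N_0(\varepsilon)$ is finite for every $\varepsilon>0$ if and only if $A$ is compact.*

*(ii) $N_0(\varepsilon)$ is polynomially bounded in $1/\varepsilon$ if and only if $A$ belongs to a Schatten class.*

*(iii) $N_0(\varepsilon)=O(\ln(1/\varepsilon))$ if and only if $A$ has finite rank. For rank $d$,*

$$\frac d5\leqslant\liminf\frac{N_0(\varepsilon)}{\ln(1/\varepsilon)}\leqslant\limsup\frac{N_0(\varepsilon)}{\ln(1/\varepsilon)}\leqslant66\,d.$$

*(iv) For $0<\rho\leqslant L-1$, $N_\rho(\varepsilon)$ is polynomially bounded in $1/\varepsilon$ if and only if $A$ has finite rank. For rank $d$ and $\varepsilon\leqslant D\sigma_d\sqrt{\rho L}/4$,*

$$\Big(\frac{D\bar\sigma\sqrt{\rho L}}{4\varepsilon}\Big)^d-1\leqslant N_\rho(\varepsilon)\leqslant25\,d\,\ln\frac{4L}\rho\,\Big(\frac{3240\,D\bar\sigma\sqrt{\rho L}}{\varepsilon}\Big)^d.$$

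*Proof.* For compact $A$, apply Theorem 3.8 with the least admissible $d$. This gives finiteness. If $\sigma_j=O(j^{-b})$, then $d=O(\varepsilon^{-1/b})$, and the bound is polynomial.

Conversely, Theorem 3.9(ii) gives $N_0(\varepsilon)=\infty$ for small $\varepsilon$ when $A$ is not compact. If $A$ is compact of infinite rank and $N_0(\varepsilon)=O(\varepsilon^{-k})$, the same statement with $\varepsilon=LD\sigma_j/3$ gives $\sigma_j=O(j^{-1/k})$. This proves (i) and (ii).

Part (iii) follows from Theorems 3.5(i) and 3.9(iii), since the latter applies to every $d$ when the rank is infinite. Part (iv) follows from Theorems 3.5(ii) and 3.9(i), estimate (2.4), and the inequality $\mathcal N(s)\geqslant(D\sigma_j/s)^j$. □

**REMARK 3.11.** The operators (3.8) satisfy $\langle G_py-G_py',y-y'\rangle=0$ for all $y,y'$ in the range of $A$. Pseudocontractivity on the range alone therefore does not give the bounds for $N_0$. Through the auxiliary point $y$ in Lemma 2.5, those bounds use the behaviour of $S$ at points where it is never evaluated.

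**REMARK 3.12.** We have counted only evaluations of $S$. Centroids and operations on $EP(F)$ are treated as exact and free, and we make no claim about running time. The exponents in Theorem 3.8 are not optimized, and we do not know the exact order of $N_0(\varepsilon)$ when $\sigma_j=j^{-b}$.
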